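\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\JD}{\mathrm{JD}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title[Sharp error bounds for reconstruction from latent motifs]{Balanced path sampling and sharp error bounds for reconstructing networks from latent motifs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lyu, Kureh, Vendrow, and Porter reconstruct a network by approximating sampled $k$-node subgraphs with latent motifs and averaging the approximations. They proved that the Jaccard error of the result is at most $\rho\eps$. Here $\eps$ is the normalized mean error on a sampled subgraph, and $\rho$ is a ratio of sampling frequencies that can be exponentially large in $k$, even for regular graphs. We replace $\rho$ by the optimal constant $1$ for every network. To do so, we sample so that all edges are traversed equally often, and we put a floor under the denominators of the averages. Neither change can be omitted. The main tool is an exact $O(k^3)$-time sampler for a $k$-node walk in which every step is a uniformly random edge. In a simple graph of minimum degree at least $k-1$, this walk never repeats a node, and this degree threshold is best possible. For such graphs with $m$ edges, $O((m/k)\ln(1/\eta))$ samples give expected error at most $2\eps+\eta$, and the original averaging rule, if stopped early, has expected error at most $\eps(2+\ln(1/\eps))$. We prove matching lower bounds.
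\end{abstract}

\maketitle

Network dictionary learning describes a large network by a few small weighted networks, called latent motifs \cite{LNB,LKVP}. One samples walks or paths $\x$ with $k$ nodes, records the $k\times k$ adjacency matrix $A_\x$ of each sample (a `mesoscale patch'), and approximates it by a nonnegative combination $\hat A_\x$ of the motifs. The network denoising and reconstruction (NDR) algorithm then assigns to each node pair the mean of all values that the approximations propose for it. The main theorem of Lyu, Kureh, Vendrow, and Porter \cite[Theorem F.10(iii)]{LKVP} connects the accuracy of the patches to that of the whole network. It bounds the Jaccard distance between the weight matrix $A$ and the limiting output $\hat A_\infty$ of NDR by
\begin{equation}\label{eq:old}
\JD(A,\hat A_\infty)\le \rho\,\eps_1,\qquad\text{where}\qquad
\eps_p:=\frac{\E\|A_\x-\hat A_\x\|_p^p}{2(k-1)}
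\end{equation}
and $\rho$ is the largest ratio between the nonzero rates at which two node pairs are sampled.

Distant pairs are sampled far less often than adjacent ones, so $\rho$ can be enormous. In this paper, we remove this factor. We also obtain bounds for finitely many samples, bounds in terms of the squared loss that dictionary learning minimizes, and lower bounds. Precise statements and all proofs are in the Supplementary Information (SI).

\subsection*{Motivating example: Accurate patches and an inaccurate network}

Take $k=21$ and a $50$-regular graph of girth $41$, and sample $k$-paths uniformly. Use one latent motif, namely a path whose two ends are joined by an extra edge of weight $0.01$. The patch error $\eps_1$ is about $0.0005$. However, $\rho>10^{33}$, so \eqref{eq:old} says nothing. The algorithm does fail on this example. It eventually gives a weight of about $0.01$ to every pair at distance $20$, and its Jaccard error exceeds $1-10^{-30}$. From the same motif and the same samples, our averaging rule has limiting error at most $\eps_1$ (see Proposition~\ref{prop:girth} and Corollary~\ref{cor:main}).

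\subsection*{Balanced $k$-path sampling}

Call a random walk \emph{balanced} if each of its steps is a uniformly random directed edge. The stationary simple random walk is balanced, but it repeats nodes. As shown in \cite{LKVP}, repeated nodes produce motifs that do not represent $k$-node subgraphs, which is why that work samples paths. Uniformly random paths, in turn, can be very far from balanced.

We show that one can have both properties. Algorithm~\ref{alg:BP} produces an exactly balanced $k$-walk in any network, without rejection and in time $O(k^3)$. If there are no self-edges and the minimum degree is at least $k-1$, its output is always a path (Theorem~\ref{thm:sampler}). At minimum degree $k-2$, a balanced random path need not exist.

\subsection*{Network reconstruction with a floor}

Suppose that a network has $m$ edges and that we draw $T$ balanced samples. Each edge is then traversed $s=T(k-1)/m$ times on average. For each pair, NDR divides the sum of the proposed values by their number. We divide by the larger of that number and $s$. For every network and every dictionary, the limit $\tilde A_\infty$ of this reconstruction satisfies
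\begin{equation}\label{eq:new}
\JD(A,\tilde A_\infty)\le \eps_1 .
\end{equation}
For a binary network, rounding $\tilde A_\infty$ at $1/2$ gives Jaccard error at most $\min\{2\eps_1,4\eps_2\}$. Up to normalization, $\eps_2$ is the unregularized objective of network dictionary learning.

With independent balanced paths, the floor $s/2$ gives expected error at most $2\eps_1+e^{-s/8}$. With no floor at all, the expected error is at most $s\eps_1+e^{-s}$. Thus the original averaging rule also has a guarantee without $\rho$, provided that one stops it near $s=\ln(1/\eps_1)$. These results are special cases of Theorem~\ref{thm:main}, which allows general sampling distributions and Markov-chain samplers.

\subsection*{Example networks for the lower bounds}

Regular graphs of large girth show that the constant $1$ in \eqref{eq:new} cannot be lowered and that order $(m/k)\ln(1/\eta)$ independent paths are needed to reach error $\eta$. They also show that, without a floor, no choice of $T$ improves on $(1-o(1))\eps_1\ln(1/\eps_1)$ (Proposition~\ref{prop:girth}). A sparse graph with a small attached clique shows that the sampling distribution must change. There, the patch error under uniform path sampling tends to $0$, while every way of averaging the patches has error at least $1-2/k-o(1)$ (Proposition~\ref{prop:clique}).

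\subsection*{Conclusions and outlook}

The patch error under balanced sampling bounds the global error of a dictionary, with no loss from the size, degrees, or geometry of the network. It would be interesting to construct balanced injective samplers for tree motifs other than paths.

\subsection*{Limitations and further discussion}

First, $\eps_p$ depends on the sampling distribution, so one should train or evaluate a dictionary on balanced samples to use \eqref{eq:new}. If one keeps a distribution from \cite{LKVP} that visits every edge, the floor still replaces $\rho$ by the ratio $\rho_E\le\rho$ of sampling rates among edges only. In the motivating example, $\rho_E=1$.

Second, our sampler can repeat nodes after it meets a node of degree less than $k-1$. The bound \eqref{eq:new} still holds in that case. Remark~\ref{rmk:core} gives a version that uses only paths.

Third, the floor leaves the limiting weights of edges unchanged but shrinks those of rarely sampled nonedges, which may be undesirable for edge prediction. Our results are theoretical, and we report no experiments.

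\section*{Methods}

\subsection*{Algorithm for balanced motif sampling}

At each interior node, the sampler considers only $k-1$ randomly chosen neighbors. For every segment of the walk, it matches the available backward continuations with the available forward continuations, and it forbids the matched combinations. A node that is available at both ends is matched with itself, so the walk cannot close a cycle. The other matches forbid harmless continuations. Their purpose is to make the number of allowed continuations depend only on the length of the segment, in both directions. This makes the law of the walk invariant under shifts.

\subsection*{Algorithm for network reconstruction}

With a floor, the weight of a pair is a convex combination of its proposed values and $0$. This gives a deterministic error bound with two terms, one for the patch errors and one for edges that are sampled too rarely. Balance controls the second term, and the sampling rates of nonedges play no role.

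\subsection*{A comparison with prior research}

Motif sampling was introduced in \cite{LMS}, and reconstruction by averaging patches was introduced in \cite{LNB}. The closest work is \cite{LKVP}, from which we take the framework and the idea of exchanging a sum over node pairs for a sum over patches. We know of no later improvement of \eqref{eq:old}. Table~\ref{tab} compares the guarantees. The recent method in \cite{IT} also reconstructs graphs from walks, but it uses co-visitation data and one basis element for each candidate edge.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
\hline
Jaccard error & Lyu et al.~\cite{LKVP} & This paper\\
\hline
Limit, general sampling & $\rho\eps_1$ & $\rho_E\,\eps_1$\\
Limit, balanced sampling & -- & $\eps_1$\\
Rounded limit & $2\rho\eps_1$ & $\min\{2\eps_1,4\eps_2\}$ (balanced)\\
$T$ balanced paths, floor $s/2$ & -- & $2\eps_1+e^{-s/8}$\\
$T$ balanced paths, no floor & -- & $s\eps_1+e^{-s}$\\
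\hline
\end{tabular}
\medskip
\caption{Reconstruction guarantees. Our limiting bounds use a floor, and the last two rows are bounds in expectation.}\label{tab}
\end{table}

The non-backtracking walk is balanced, a fact used for example in \cite{AHL}, and our sampler extends it by excluding all repetitions. Sudakov and Vondr\'ak \cite{SV} embed trees by choosing random unvisited neighbors, without aiming at exact balance. Our random neighbor lists are motivated by the decomposition of a distribution into flat ones \cite{CG}.

Theorem~\ref{thm:sampler} implies that every simple graph of minimum degree at least $\ell$ has a fractional decomposition into paths with $\ell$ edges. For regular graphs, this is a fractional form of a conjecture of Bondy \cite{Bondy} on path double covers. Integral decompositions are known for highly edge-connected graphs \cite{BMOW}, and approximate ones are known for regular graphs of large degree \cite{MMPS}. We do not use these results. Truncating a small denominator is a familiar device in local averaging. The Markov-chain hitting estimate in Theorem~\ref{thm:main}(iii) is also standard. It goes back to \cite{AKS}, and we follow the argument in \cite[Ch.~4]{Vadhan}.

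\appendix
\bigskip
\begin{center}
\textbf{\large Supplementary Information}
\end{center}
\medskip

Appendix~\ref{sec:def} fixes notation. Appendices~\ref{sec:sampler} and~\ref{sec:recons} specify the two algorithms, and Appendix~\ref{sec:analysis} analyzes them.

\section{Problem formulation and overview of theoretical results}\label{sec:def}

\subsection{Definitions and notation}

A \emph{network} $\G=(V,A)$ consists of a finite set $V$ and a nonzero matrix $A:V^2\to\{0\}\cup[1,\infty)$ such that $A(u,v)>0$ if and only if $A(v,u)>0$. These are the weight assumptions of \cite[Theorem F.10(iii)]{LKVP}. We do not require $\G$ to be connected or non-bipartite. Set
\[
\vec E=\{(u,v):A(u,v)>0\},\quad m=|\vec E|/2,\quad \Gamma(v)=\{u:(v,u)\in\vec E\},\quad d(v)=|\Gamma(v)| .
\]
Fix $k\ge2$. A \emph{$k$-walk} is a sequence $\x=(x_0,\dots,x_{k-1})$ with $(x_{i-1},x_i)\in\vec E$ for $1\le i\le k-1$. It is a \emph{$k$-path} if its nodes are distinct. A distribution $\pi$ on $k$-walks is \emph{balanced} if every $(x_{i-1},x_i)$ is uniform on $\vec E$.

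All matrix norms $\|\cdot\|_p$ are entrywise, as are the maximum $\vee$ and the minimum $\wedge$. For $B:V^2\to[0,\infty)$ and $p\ge1$, let
\[
\JD(A,B)=\frac{\|A-B\|_1}{\|A\vee B\|_1}=1-\frac{\|A\wedge B\|_1}{\|A\vee B\|_1},\qquad
\Err_p(B)=\frac{\|A-B\|_p^p}{\|A\|_p^p}.
\]
Then
\begin{equation}\label{eq:JDErr}
\JD(A,B)\le\Err_1(B),\qquad\text{and}\qquad \JD\big(A,\one(B>1/2)\big)\le 2^p\,\Err_p(B)\quad\text{if $A$ is binary.}
\end{equation}
The second bound holds because $|A-B|\ge1/2$ at every wrongly rounded entry.

\subsection{Mesoscale patches and visit rates}

The \emph{patch} of $\x$ is the matrix $A_\x(a,b)=A(x_a,x_b)$, where $0\le a,b\le k-1$. We define $B_\x$ in the same way for any matrix $B$ on $V^2$. Given nonnegative latent motifs $\mathcal L_1,\dots,\mathcal L_r$ and $\lambda\ge0$, let $\hat A_\x=\sum_i h_i\mathcal L_i$, where $h\ge0$ minimizes $\|A_\x-\sum_ih_i\mathcal L_i\|_2^2+\lambda\|h\|_1$. Our upper bounds use only that $\hat A_\x$ is a nonnegative matrix determined by $\x$. The patch error $\eps_p$ is defined in \eqref{eq:old}, with $\x\sim\pi$.

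Each position $(a,b)$ with $(x_a,x_b)=(u,v)$ is a \emph{visit} of $\x$ to $(u,v)$, and it supplies the \emph{local estimate} $\hat A_\x(a,b)$. Let $N_{uv}(\x)$ be the number of visits, let $S_{uv}(\x)$ be the sum of their local estimates, and let $w_{uv}=\E N_{uv}(\x)$. The constant $\rho$ in \eqref{eq:old} is the largest ratio of two nonzero values of $w$. If $w$ is positive on $\vec E$, let $\rho_E$ be the largest ratio of two values of $w$ on $\vec E$.

For $\kappa>0$ and $R\ge1$, we call $\pi$ \emph{$(\kappa,R)$-covering} if
\begin{equation}\label{eq:cover}
\E\min\{N_{uv}(\x),R\}\ge\frac{k-1}{\kappa m}\qquad\text{for all }(u,v)\in\vec E .
\end{equation}

\subsection{Overview of the algorithms and their guarantees}

\begin{description}
\item[Theorem~\ref{thm:sampler}] Algorithm~\ref{alg:BP} is balanced, and it returns paths at minimum degree $k-1$.
\item[Theorem~\ref{thm:main}] Algorithm~\ref{alg:FR} has limiting error at most $\kappa\eps_p$, with bounds for finite samples.
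\item[Corollary~\ref{cor:main}] The two algorithms together achieve $\kappa=1$.
\item[Proposition~\ref{prop:weighted}] The visit-weighted bound of \cite{LKVP} has a sharper form.
\item[Propositions~\ref{prop:girth} and~\ref{prop:clique}] The bounds are sharp, and both changes to NDR are needed.
\end{description}

\section{Balanced Motif-Sampling Algorithm}\label{sec:sampler}

\subsection{Lists and admissible blocks}

Put $D=k-1$ and $[D]=\{1,\dots,D\}$. A \emph{list} is a map $\sigma:[D]\to V$. For a non-isolated node $v$, let $\nu_v$ be the uniform distribution on injective maps $[D]\to\Gamma(v)$ if $d(v)\ge D$, and on all maps $[D]\to\Gamma(v)$ otherwise. In both cases,
\begin{equation}\label{eq:list}
\nu_v\{\sigma:\sigma(a)=u\}=1/d(v)\qquad\text{for all }a\in[D],\ u\in\Gamma(v).
\end{equation}

For lists $\sigma,\tau$ and sets $I,J\subseteq[D]$ of equal size, define a bijection $\Phi(\sigma,I;\tau,J):I\to J$ in two stages. First, if both lists are injective, match $a\in I$ with $b\in J$ whenever $\sigma(a)=\tau(b)$. Then match all remaining elements in increasing order.

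A \emph{record} is a triple $z=(\sigma,\alpha,\beta)$, where $\sigma$ is a list and $\alpha,\beta\in[D]$. In the algorithm, $\sigma(\alpha)$ is the previous node and $\sigma(\beta)$ is the next node. Write $[i,j]$ for a block $z_i,\dots,z_j$ of at most $D-1$ consecutive records. We make the following definitions by induction on its length.

The block $[i,j]$ is \emph{ready} if $i=j$, or if $i<j$ and both $[i,j-1]$ and $[i+1,j]$ are admissible. For a ready block, set $I_{ij}=J_{ij}=[D]$ if $i=j$, and otherwise set
\begin{equation}\label{eq:IJ}
I_{ij}=I_{i,j-1}\setminus\{\phi_{i,j-1}^{-1}(\beta_{j-1})\},\qquad
J_{ij}=J_{i+1,j}\setminus\{\phi_{i+1,j}(\alpha_{i+1})\}.
\end{equation}
Let $\phi_{ij}=\Phi(\sigma_i,I_{ij};\sigma_j,J_{ij})$. The block is \emph{admissible} if it is ready and $\phi_{ij}(\alpha_i)\ne\beta_j$. The empty block is admissible by convention.

These definitions make sense because every ready block satisfies
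\[
|I_{ij}|=|J_{ij}|=D-(j-i),\qquad \alpha_i\in I_{ij},\qquad \beta_j\in J_{ij}.
\]
Indeed, by induction, each formula in \eqref{eq:IJ} removes exactly one element. The first removed element is not $\alpha_i$, since $[i,j-1]$ is admissible. The second is not $\beta_j$, since $[i+1,j]$ is admissible. All of these objects depend only on the records in the block. Every sub-block of an admissible block is admissible.

\begin{prop}[Counting extensions]\label{prop:ext}
Let $1\le\ell\le D-1$.
\begin{enumerate}
\item[(i)] Fix an admissible block $z_1,\dots,z_{\ell-1}$ and any $\sigma_\ell,\alpha_\ell$. Exactly $D-\ell$ values of $\beta_\ell$ make $[1,\ell]$ admissible.
\item[(ii)] Fix an admissible block $z_2,\dots,z_\ell$ and any $\sigma_1,\beta_1$. Exactly $D-\ell$ values of $\alpha_1$ make $[1,\ell]$ admissible.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $X_a$ be the set of values of $\beta_\ell$ for which $[a,\ell]$ is admissible, and put $X_{\ell+1}=[D]$. Because $[a,\ell-1]$ is admissible, $[a,\ell]$ is ready exactly when $\beta_\ell\in X_{a+1}$. We show by downward induction on $a$ that $J_{a\ell}=X_{a+1}$ for all such $\beta_\ell$. This holds for $a=\ell$.

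Suppose that it holds for $a$. The set $I_{a\ell}$ does not depend on $z_\ell$. Hence $\phi_{a\ell}$ is the same bijection onto $X_{a+1}$ for every $\beta_\ell\in X_{a+1}$, and
\begin{equation}\label{eq:X}
X_a=X_{a+1}\setminus\{\phi_{a\ell}(\alpha_a)\}.
\end{equation}
If $a>1$ and $\beta_\ell\in X_a$, then \eqref{eq:IJ} gives $J_{a-1,\ell}=X_a$, which completes the induction. Each of the $\ell$ steps \eqref{eq:X} removes one element, so $|X_1|=D-\ell$.

(ii) Let $X'_b$ be the set of values of $\alpha_1$ for which $[1,b]$ is admissible, and put $X'_0=[D]$. The block $[1,b]$ is ready exactly when $\alpha_1\in X'_{b-1}$, and $J_{1b}$ does not depend on $z_1$. The same induction, now upward in $b$, shows that $I_{1b}=X'_{b-1}$ and that $\phi_{1b}$ is the same for all $\alpha_1\in X'_{b-1}$. Thus $X'_b=X'_{b-1}\setminus\{\phi_{1b}^{-1}(\beta_b)\}$, and $|X'_\ell|=D-\ell$.
\end{proof}

\subsection{Algorithm statement}

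Algorithm~\ref{alg:BP} adds one record at a time. By Proposition~\ref{prop:ext}(i), it has exactly $D-j\ge1$ choices for $\beta_j$, so it never gets stuck.

\begin{algorithm}[ht]
\renewcommand{\thealgorithm}{BP}
\caption{Balanced path sampling}\label{alg:BP}
\begin{algorithmic}[1]
\State \textbf{Input:} Network $\G$ and integer $k=D+1\ge2$
\State Draw $(x_0,x_1)$ uniformly from $\vec E$
\For{$j=1,\dots,D-1$}
\State Draw $\alpha_j$ uniformly from $[D]$
\State Draw $\sigma_j$ from $\nu_{x_j}$ conditioned on $\sigma_j(\alpha_j)=x_{j-1}$
\State Draw $\beta_j$ uniformly from the values that make $[1,j]$ admissible
\State $x_{j+1}\gets\sigma_j(\beta_j)$
\EndFor
\State \textbf{Output:} $\x=(x_0,\dots,x_{k-1})$
\end{algorithmic}
\end{algorithm}

\section{Algorithm for Network Reconstruction}\label{sec:recons}

Algorithm~\ref{alg:FR} has one parameter, the floor $c$. For $c=1$, it is the averaging rule of NDR in \cite{LKVP} with the denoising option turned off, which is the setting of \eqref{eq:old}. The limit of that rule is $\hat A_\infty(u,v)=\E S_{uv}(\x)/w_{uv}$, with the convention $0/0=0$.

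\begin{algorithm}[ht]
\renewcommand{\thealgorithm}{FR}
\caption{Reconstruction with a floor}\label{alg:FR}
\begin{algorithmic}[1]
\State \textbf{Input:} Network $\G$, latent motifs, $k$-walks $\x^{(1)},\dots,\x^{(T)}$, and floor $c>0$
\State Compute $\hat A_{\x^{(t)}}$ for $t=1,\dots,T$
\State $M_{uv}\gets\sum_{t}N_{uv}(\x^{(t)})$ for $u,v\in V$
\State \textbf{Output:} $\hat A_{T,c}(u,v)=\sum_{t}S_{uv}(\x^{(t)})\big/\max\{M_{uv},c\}$ for $u,v\in V$
\end{algorithmic}
\end{algorithm}

For lower bounds, we must exclude rules that ignore the dictionary and copy $A$. Call a reconstruction \emph{non-inflating} if it gives each visited pair a weight between $0$ and the largest of its local estimates, and it gives weight $0$ to all other pairs. Weighted means, medians, and Algorithm~\ref{alg:FR} with any floor are non-inflating.

\section{Convergence and Error Analysis}\label{sec:analysis}

\subsection{Guarantees for the sampling algorithm}

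In the next theorem, a uniformly random element of $\vec E$, the degree of a node, and the $i$th neighbor of a node are each available at unit cost.

\begin{theorem}[Balanced path sampling]\label{thm:sampler}
For every network and every $k\ge2$, Algorithm~\ref{alg:BP} has the following properties.
\begin{enumerate}
\item[(i)] The law of its output is balanced.
\item[(ii)] If $\G$ has no self-edges and $x_1,\dots,x_{k-2}$ have degree at least $k-1$, then $\x$ is a $k$-path.
\item[(iii)] It uses $O(k^2)$ queries to the network and $O(k^3)$ time.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The case $k=2$ is immediate, so let $k\ge3$. For $0\le\ell\le D-1$, let $\Omega_\ell$ be the set of tuples $\omega=(x_0,\dots,x_{\ell+1};z_1,\dots,z_\ell)$ in which the nodes form a walk, the block of records is admissible, and
\[
\nu_{x_j}(\sigma_j)>0,\qquad \sigma_j(\alpha_j)=x_{j-1},\qquad \sigma_j(\beta_j)=x_{j+1}\qquad(1\le j\le\ell).
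\]
By \eqref{eq:list} and Proposition~\ref{prop:ext}(i), the state of the algorithm after $\ell$ rounds has law
\[
\mu_\ell(\omega)=\frac1{2m}\prod_{j=1}^{\ell}\frac{d(x_j)\,\nu_{x_j}(\sigma_j)}{D\,(D-j)},\qquad\omega\in\Omega_\ell .
\]
Let $\ell\ge1$. Deleting $x_0$ and $z_1$ from $\omega$ gives an element $\omega'=(x_1,\dots,x_{\ell+1};z_2,\dots,z_\ell)$ of $\Omega_{\ell-1}$, and
\[
\mu_\ell(\omega)=\mu_{\ell-1}(\omega')\,\frac{d(x_1)\,\nu_{x_1}(\sigma_1)}{D\,(D-\ell)} .
\]
Now fix any $\omega'\in\Omega_{\ell-1}$. To specify a preimage, we choose $\beta_1\in[D]$, then a list $\sigma_1$ in the support of $\nu_{x_1}$ with $\sigma_1(\beta_1)=x_2$, and then a value of $\alpha_1$ that makes the block admissible. These choices determine $x_0=\sigma_1(\alpha_1)$, which is adjacent to $x_1$. By Proposition~\ref{prop:ext}(ii), there are $D-\ell$ choices of $\alpha_1$. By \eqref{eq:list}, the preimages therefore have total mass
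\[
\mu_{\ell-1}(\omega')\sum_{\beta_1\in[D]}\frac{d(x_1)}{D}\,\nu_{x_1}\{\sigma:\sigma(\beta_1)=x_2\}=\mu_{\ell-1}(\omega').
\]
Taking $\ell=D-1$ shows that $(x_1,\dots,x_D)$ and $(x_0,\dots,x_{D-1})$ have the same law. Consequently, every step has the law of $(x_0,x_1)$, which is uniform on $\vec E$.

(ii) Consecutive nodes differ because there are no self-edges. Suppose that $x_a=x_b$ with $b\ge a+2$. Put $i=a+1$ and $j=b-1$, so that $1\le i\le j\le D-1$. The lists $\sigma_i$ and $\sigma_j$ are injective, and $\sigma_i(\alpha_i)=x_a=x_b=\sigma_j(\beta_j)$. Since $\alpha_i\in I_{ij}$ and $\beta_j\in J_{ij}$, the definition of $\Phi$ gives $\phi_{ij}(\alpha_i)=\beta_j$. This contradicts the admissibility of $[i,j]$.

(iii) To draw $\sigma_j$, first draw a list from $\nu_{x_j}$. If $d(x_j)\ge D$ and the list contains $x_{j-1}$, swap that entry into position $\alpha_j$. Otherwise, overwrite position $\alpha_j$ with $x_{j-1}$. The result has the required conditional law, by symmetry among the other neighbors if $d(x_j)\ge D$ and by independence of the entries if $d(x_j)<D$. Drawing the list and sorting a copy of it take $O(k)$ queries and $O(k^2)$ time.

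Round $j$ then computes $I_{aj}$, $J_{aj}$, and $\phi_{aj}$ for $a=j,\dots,1$ from \eqref{eq:IJ}, \eqref{eq:X}, and the data of round $j-1$. Each bijection takes $O(k)$ time by merging two sorted lists. There are $k-2$ rounds.
\end{proof}

\begin{remark}
The degree threshold is optimal for every $k\ge3$. Take two or more copies of $K_{k-1}$ that share a single node. This connected graph has minimum degree $k-2$, and each of its edges lies on a $k$-path. However, no $k$-path starts at the shared node, so no distribution on $k$-paths is balanced.

In a simple graph of minimum degree at least $k-1$, give each path $\x$ the weight $m\pi(\x)/(k-1)$, where $\pi$ is the output law of Algorithm~\ref{alg:BP}. The paths that traverse any given edge have total weight $1$. This is the fractional decomposition mentioned in the Methods section.
\end{remark}

\subsection{Convergence and reconstruction guarantees}

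\begin{prop}\label{prop:cover}
A balanced distribution is $(1,2(k-1))$-covering. A distribution with $w>0$ on $\vec E$ is $(\rho_E,k^2)$-covering. In both statements, one can take $R=1$ if the distribution is supported on $k$-paths.
\end{prop}

\begin{proof}
Let $Y_{uv}(\x)$ count the visits to $(u,v)$ at positions with $|a-b|=1$. Then $Y_{uv}\le N_{uv}$ and $\sum_{(u,v)\in\vec E}Y_{uv}=2(k-1)$. Under a balanced distribution, $\E Y_{uv}=(k-1)/m$ for each $(u,v)\in\vec E$, which proves the first statement. Under any distribution, the same sum shows that $\max_{\vec E}w\ge(k-1)/m$. Hence $\min_{\vec E}w\ge(k-1)/(\rho_Em)$. Finally, $N_{uv}\le k^2$ for all walks, and $N_{uv}\le1$ for paths.
\end{proof}

\begin{prop}[Deterministic error bound]\label{prop:det}
For any walks $\x^{(1)},\dots,\x^{(T)}$, any $B:V^2\to[0,\infty)$, any $c>0$, and any $p\ge1$,
\[
\|B-\hat A_{T,c}\|_p^p\le\frac1c\sum_{t=1}^T\|B_{\x^{(t)}}-\hat A_{\x^{(t)}}\|_p^p+\sum_{u,v\in V}B(u,v)^p\Big(1-\frac{M_{uv}}{c}\Big)_+ .
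\]
\end{prop}

\begin{proof}
Fix $(u,v)$. Write $b=B(u,v)$, $M=M_{uv}$, and $M'=\max\{M,c\}$, and let $y_1,\dots,y_M$ be the local estimates of this pair. Then
\[
b-\hat A_{T,c}(u,v)=\sum_{i=1}^M\frac{1}{M'}(b-y_i)+\Big(1-\frac M{M'}\Big)b .
\]
The right-hand side is a convex combination. Moreover, $1/M'\le1/c$ and $1-M/M'=(1-M/c)_+$. Convexity of $|\cdot|^p$ gives
\[
|b-\hat A_{T,c}(u,v)|^p\le\frac1c\sum_{i=1}^M|b-y_i|^p+\Big(1-\frac Mc\Big)_+b^p .
\]
Sum over $(u,v)$, and note that each position of each sample visits exactly one pair.
\end{proof}

We say that a Markov chain with stationary distribution $\pi$ has \emph{gap} $\gamma\in(0,1]$ if its transition operator has norm at most $1-\gamma$ on the mean-zero functions in $L^2(\pi)$. Independent samples have gap $1$.

\begin{theorem}[Reconstruction guarantees]\label{thm:main}
Fix a network, a dictionary, $p\ge1$, and a $(\kappa,R)$-covering distribution $\pi$. Put
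\[
s=\frac{T(k-1)}{\kappa m}.
\]
\begin{enumerate}
\item[(i)] \textup{(Limiting reconstruction)} Suppose that the samples form an irreducible Markov chain with stationary distribution $\pi$. As $T\to\infty$, the matrix $\hat A_{T,s}$ converges almost surely to
\[
\tilde A_\infty(u,v)=\frac{\E S_{uv}(\x)}{\max\{w_{uv},\,(k-1)/(\kappa m)\}} .
\]
This limit agrees with $\hat A_\infty$ on $\vec E$, and
\[
\Err_p(\tilde A_\infty)\le\kappa\,\eps_p .
\]
\item[(ii)] \textup{(Finite samples with a floor)} If the samples form a stationary Markov chain with marginal $\pi$ and gap $\gamma$, then
\[
\E\,\Err_p(\hat A_{T,s})\le\kappa\,\eps_p+\sqrt{R/(2\gamma s)} .
\]
If they are also independent, then
\[
\E\,\Err_p(\hat A_{T,s/2})\le2\kappa\,\eps_p+e^{-s/(8R)} .
\]
\item[(iii)] \textup{(Finite samples with the original rule)} If the samples form a stationary Markov chain with marginal $\pi$ and gap $\gamma$, then
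\[
\E\,\Err_p(\hat A_{T,1})\le s\kappa\,\eps_p+e^{-\gamma s/R} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\hat\eps_p=\sum_t\|A_{\x^{(t)}}-\hat A_{\x^{(t)}}\|_p^p/(2(k-1)T)$ be the empirical patch error. Since $\|A\|_p^p\ge2m$, Proposition~\ref{prop:det} with $B=A$ gives
\begin{equation}\label{eq:path}
\Err_p(\hat A_{T,c})\le\frac sc\,\kappa\,\hat\eps_p+\sum_{(u,v)\in\vec E}\frac{A(u,v)^p}{\|A\|_p^p}\Big(1-\frac{M_{uv}}c\Big)_+ .
\end{equation}

We first prove (i). By the ergodic theorem for finite Markov chains, almost surely $M_{uv}/T\to w_{uv}$, $T^{-1}\sum_tS_{uv}(\x^{(t)})\to\E S_{uv}(\x)$, and $\hat\eps_p\to\eps_p$. This gives the formula for the limit. On $\vec E$, condition \eqref{eq:cover} gives $w_{uv}\ge(k-1)/(\kappa m)=s/T$. Therefore $\tilde A_\infty=\hat A_\infty$ on $\vec E$, and the sum in \eqref{eq:path} with $c=s$ tends to $0$.

For (ii) and (iii), take expectations in \eqref{eq:path}. The coefficients in the sum add up to $1$, so
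\begin{equation}\label{eq:mean}
\E\,\Err_p(\hat A_{T,c})\le\frac sc\,\kappa\,\eps_p+\max_{(u,v)\in\vec E}\E\Big(1-\frac{M_{uv}}c\Big)_+ .
\end{equation}
Fix $(u,v)\in\vec E$. By \eqref{eq:cover}, we can multiply $\min\{N_{uv},R\}$ by a constant in $(0,1]$ to obtain a function $f$ with
\[
0\le f\le\min\{N_{uv},R\}\qquad\text{and}\qquad\E f=s/T .
\]
The sum $F=\sum_tf(\x^{(t)})$ satisfies $F\le M_{uv}$ and $\E F=s$.

We now prove (ii). The covariance of $f(\x^{(t)})$ and $f(\x^{(t+j)})$ is at most $(1-\gamma)^j\Var f$. Hence $\Var F\le(2/\gamma)\,T\,\E f^2\le2Rs/\gamma$, and
\[
\E(1-M_{uv}/s)_+\le\frac{\E(s-F)_+}{s}=\frac{\E|F-s|}{2s}\le\sqrt{\frac{R}{2\gamma s}} .
\]
For independent samples, the Chernoff bound for sums of independent $[0,R]$-valued variables gives
\[
\E(1-2M_{uv}/s)_+\le\PP(F\le s/2)\le e^{-s/(8R)}.
\]
Both claims now follow from \eqref{eq:mean}.

For (iii), note that $\E(1-M_{uv})_+=\PP(M_{uv}=0)$. Let $g=\one(N_{uv}=0)$ and $q=1-\E g$. Since $f\le R(1-g)$, we have $q\ge s/(RT)$. On $L^2(\pi)$, let $\mathsf K$ be the transition operator, $\Pi$ the projection onto the constants, and $\mathsf G$ multiplication by $g$. The operator $\mathsf K-\gamma\Pi$ preserves the constants and their orthogonal complement, and it has norm at most $1-\gamma$ on each. Also, $\|\mathsf G\Pi\mathsf G\|=1-q$. Thus
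\[
\|\mathsf{GKG}\|\le\gamma(1-q)+(1-\gamma)=1-\gamma q,
\]
and
\[
\PP(M_{uv}=0)=\langle g,(\mathsf{GKG})^{T-1}g\rangle\le(1-q)(1-\gamma q)^{T-1}\le e^{-\gamma s/R}.
\]
Apply \eqref{eq:mean} with $c=1$.
\end{proof}

\begin{cor}[Reconstruction with constant $1$]\label{cor:main}
Draw independent samples with Algorithm~\ref{alg:BP}, and take $\kappa=1$. For every network and every dictionary,
\[
\JD(A,\tilde A_\infty)\le\eps_1=\frac{\E\|A_\x-\hat A_\x\|_1}{2(k-1)} .
\]
If $A$ is binary, then $\JD(A,\one(\tilde A_\infty>1/2))\le\min\{2\eps_1,4\eps_2\}$. If $\G$ has no self-edges and has minimum degree at least $k-1$, then all samples are $k$-paths and the following statements hold.
\begin{enumerate}
\item[(i)] If $0<\eta<1$ and $T\ge\frac{8m}{k-1}\ln\frac1\eta$, then $\E\,\JD(A,\hat A_{T,s/2})\le2\eps_1+\eta$.
\item[(ii)] If $0<\eps_1<1$ and $T=\big\lceil\frac m{k-1}\ln\frac1{\eps_1}\big\rceil$, then $\E\,\JD(A,\hat A_{T,1})\le\eps_1\big(2+\ln\frac1{\eps_1}\big)$.
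\end{enumerate}
\end{cor}

\begin{proof}
By Theorem~\ref{thm:sampler} and Proposition~\ref{prop:cover}, Theorem~\ref{thm:main} applies with $\kappa=\gamma=1$. Under the additional hypotheses, it applies with $R=1$. Now use \eqref{eq:JDErr}. In (ii), we have $m\ge k-1$, and so $\ln(1/\eps_1)\le s\le1+\ln(1/\eps_1)$.
\end{proof}

\begin{remark}\label{rmk:core}
To use only paths in a simple graph with small-degree nodes, repeatedly delete nodes of degree less than $k-1$. This removes a fraction $\chi\le(k-2)|V|/m$ of the edges. If $\chi<1$, run both algorithms on the remaining induced subgraph. The limiting reconstruction has Jaccard distance at most $\chi+(1-\chi)\eps_1$ from the original graph.
\end{remark}

\begin{remark}
Suppose that $A$ is a copy of a true network $B$ with false edges added. Then $B$ is supported on $\vec E$. Applying Proposition~\ref{prop:det} to $B$ in the proof of Theorem~\ref{thm:main}(i) gives the denoising bound
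\[
\frac{\|B-\tilde A_\infty\|_p^p}{2m}\le\kappa\,\frac{\E\|B_\x-\hat A_\x\|_p^p}{2(k-1)} .
\]
\end{remark}

The proof of \eqref{eq:old} in \cite{LKVP} passes through the bound $\JD_\pi(A,\hat A_\infty)\le\eps_1$, where $\JD_\pi$ is the Jaccard distance in which the pair $(u,v)$ has weight $w_{uv}$. This bound can be sharpened without any change to the algorithm.

\begin{prop}\label{prop:weighted}
For every distribution $\pi$ on $k$-walks,
\[
\JD_\pi(A,\hat A_\infty)\le\frac{\E\|A_\x-\hat A_\x\|_1}{\E\|A_\x\vee\hat A_\x\|_1}\le\eps_1 .
\]
The first inequality is an equality if $A$ is binary and all local estimates are at most $1$.
\end{prop}

\begin{proof}
When $w_{uv}>0$, the value $\hat A_\infty(u,v)$ is a weighted mean of local estimates, in which a visit by $\x$ has weight $\pi(\x)/w_{uv}$. The map $y\mapsto a\wedge y$ is concave, and $y\mapsto a\vee y$ is convex. Applying Jensen's inequality to each pair and summing gives
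\[
\sum_{u,v}w_{uv}(A\wedge\hat A_\infty)(u,v)\ge\E\|A_\x\wedge\hat A_\x\|_1,\qquad
\sum_{u,v}w_{uv}(A\vee\hat A_\infty)(u,v)\le\E\|A_\x\vee\hat A_\x\|_1 .
\]
The ratio of the two left-hand sides is $1-\JD_\pi(A,\hat A_\infty)$, which proves the first inequality. For $a\in\{0,1\}$, both maps are affine on $[0,1]$, which gives the equality case. The second inequality holds because $\|A_\x\|_1\ge2(k-1)$.
\end{proof}

\subsection{Lower bounds}

Let $k\ge3$ and $\lambda=0$. We use the theorem of Sachs \cite{Sachs} that for all $d,g\ge3$ there is a finite $d$-regular simple graph of girth $g$. By passing to a component, we may take it to be connected.

Let $P$ be the adjacency matrix of the path on $\{0,\dots,k-1\}$, and let $Q$ be that of the single edge $\{0,k-1\}$. With one latent motif $\mathcal L$, we have $\hat A_\x=\langle A_\x,\mathcal L\rangle\mathcal L/\|\mathcal L\|_2^2$, so the normalization of $\mathcal L$ is irrelevant.

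\begin{prop}[Sharpness]\label{prop:girth}
Let $\G$ be a connected $d$-regular graph of girth $2k-1$, where $d\ge k$. Use the single latent motif $P+\zeta Q$, where $\zeta>0$, and put
\[
\Lambda=(d-1)^{k-2},\qquad h=\frac{k-1}{k-1+\zeta^2}.
\]
Then the output law $\pi$ of Algorithm~\ref{alg:BP} is uniform on $k$-paths, $\eps_1=(\zeta+\zeta^2)/(k-1+\zeta^2)$, and the following statements hold.
\begin{enumerate}
\item[(i)] We have $\rho_E=1$, $\rho\ge(k-1)\Lambda$, and $\JD(A,\hat A_\infty)=1-h/(1+\Lambda h\zeta)$. This error tends to $1$ as $d\to\infty$.
\item[(ii)] Every non-inflating reconstruction $B$ from $k$-paths has $\JD(A,B)\ge\frac{\zeta}{1+\zeta}\,\eps_1$.
\item[(iii)] Every non-inflating reconstruction $B$ from $T$ independent $k$-paths, drawn from any fixed distribution, has $\E\,\JD(A,B)\ge e^{-2T(k-1)/m}$.
\item[(iv)] For fixed $k$ and independent samples from $\pi$, as $\zeta\to0$,
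\[
\liminf_{d\to\infty}\ \inf_{T\ge1}\ \E\,\JD(A,\hat A_{T,1})\ge(1-o(1))\,\eps_1\ln(1/\eps_1).
\]
\end{enumerate}
\end{prop}

\begin{proof}
By the girth condition, the $k$-paths are exactly the $2m\Lambda$ non-backtracking $k$-walks. Each is determined by its ends, and its nodes $x_a$ and $x_b$ are at distance $|a-b|$.

In round $j$ of Algorithm~\ref{alg:BP}, the map $\phi_{jj}$ is the identity. Hence $\beta_j\ne\alpha_j$, and $\alpha_j\notin J_{aj}$ for $a<j$. For $1\le a<j$, the girth condition also shows that $\Gamma(x_j)\setminus\{x_{j-1}\}$ is disjoint from $\Gamma(x_a)$. The allowed values of $\beta_j$ therefore do not depend on the entries of $\sigma_j$. Thus $x_{j+1}$ is uniform on $\Gamma(x_j)\setminus\{x_{j-1}\}$ given the past, and $\pi$ is uniform.

Every patch equals $P$, so $\hat A_\x=h(P+\zeta Q)$ and $\eps_1=1-h+h\zeta/(k-1)$. This gives the stated value of $\eps_1$ and the identities
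\begin{equation}\label{eq:h}
1-h=\frac{\zeta\,\eps_1}{1+\zeta},\qquad h\zeta=\frac{(k-1)\eps_1}{1+\zeta}.
\end{equation}

(i) We have $w_{uv}=(k-1)/m$ on edges and $w_{uv}=1/(m\Lambda)$ on pairs at distance $k-1$. The matrix $\hat A_\infty$ equals $h$ on the $2m$ directed edges, $h\zeta$ on the $2m\Lambda$ ordered pairs at distance $k-1$, and $0$ elsewhere. The claims follow.

(ii) Every local estimate of an edge equals $h$. Hence $\JD(A,B)\ge1-\|A\wedge B\|_1/\|A\|_1\ge1-h$, and we apply \eqref{eq:h}.

(iii) Let $U_T$ be the fraction of edges that are not visited, so that $\JD(A,B)\ge U_T$. Each path visits exactly $k-1$ of the $m$ undirected edges. Their visit probabilities therefore have mean $(k-1)/m\le1/2$. By convexity,
\[
\E U_T\ge(1-(k-1)/m)^T\ge e^{-2T(k-1)/m}.
\]

(iv) Let $mZ_T$ be the number of distinct unordered pairs of ends among the first $T$ samples. Then
\[
\JD(A,\hat A_{T,1})=1-\frac{h(1-U_T)}{1+h\zeta Z_T}\ge\max\Big\{U_T,\ \frac{h\zeta Z_T}{1+h\zeta Z_T}\Big\}.
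\]
The sequence $U_T$ is nonincreasing, and $Z_T$ is nondecreasing. For any $T_0$, it follows that
\begin{equation}\label{eq:min}
\inf_T\E\,\JD(A,\hat A_{T,1})\ge\min\Big\{\E U_{T_0},\ \E\frac{h\zeta Z_{T_0}}{1+h\zeta Z_{T_0}}\Big\}.
\end{equation}
Let $\zeta$ be small, and put $L=\ln(1/\eps_1)$, $s_0=L-\ln L$, and $T_0=\lceil s_0m/(k-1)\rceil$. As $d\to\infty$, both $m$ and $\Lambda$ tend to infinity, and
\[
\E U_{T_0}=(1-(k-1)/m)^{T_0}\to e^{-s_0}=\eps_1L .
\]
The pairs of ends are independent and uniform on a set of size $m\Lambda$. Counting coincidences gives $\E|T_0/m-Z_{T_0}|\le T_0^2/(m^2\Lambda)\to0$. By \eqref{eq:h}, the second term in \eqref{eq:min} thus tends to $y/(1+y)$, where $y=s_0\eps_1/(1+\zeta)$. As $\zeta\to0$, this limit is $(1-o(1))\eps_1L$.
\end{proof}

Taking $\zeta$ large and then $k\gg\zeta^2$ in (ii) shows that the constant $1$ in Corollary~\ref{cor:main} is optimal, even when $\eps_1$ is small. Statement (iii) matches the order of the sample size in Corollary~\ref{cor:main}(i), and statement (iv) matches the leading term in Corollary~\ref{cor:main}(ii). It remains to show that a floor alone does not suffice.

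\begin{prop}[Failure of uniform path sampling]\label{prop:clique}
Fix $k\ge3$. There are a single latent motif and a sequence of connected non-bipartite simple graphs of minimum degree at least $k$ with the following properties. Under the uniform distribution on $k$-paths, $\eps_1\to0$. Nevertheless, every non-inflating reconstruction $B$ from $k$-paths satisfies $\JD(A,B)\ge1-2/k-o(1)$.
\end{prop}

\begin{proof}
Let $H$ be a connected $k$-regular graph on $n$ nodes whose girth tends to infinity. Join $H$ by one edge to a clique on $n_0=\lceil n^{2/5}\rceil$ new nodes. As the latent motif, take the adjacency matrix $C$ of $K_k$. The implicit constants below depend only on $k$.

The clique contains $(1-o(1))n_0^k$ of the $k$-paths, and $n_0^k\ge n^{6/5}$. There are $O(n)$ paths inside $H$ and $O(n_0^{k-2})$ paths that use the joining edge. Hence a uniformly random path lies in the clique with probability $1-o(1)$, and its patch is then reproduced exactly. Every patch satisfies $\|A_\x-\hat A_\x\|_1\le k\|A_\x-\hat A_\x\|_2\le k\|A_\x\|_2\le k^2$. Thus $\eps_1\to0$.

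The graph has $kn/2+O(n^{4/5})$ edges. Of these, $kn/2-O(1)$ lie in $H$ at distance more than $k$ from the clique. Any $k$-path that visits such an edge has patch $P$, whose approximation is $(2/k)C$. Therefore $B\le2/k$ on these edges, and $\|A\wedge B\|_1\le(2/k+o(1))\|A\|_1$. The claim follows from the definition of $\JD$.
\end{proof}

\end{document}
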